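# Rational Observational Learning in Growing Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents choose one after another between two alternatives, guided by a bounded private signal and by the choices of a random set of predecessors. Lorenz, Marciniszyn, and Steger showed that a majority rule leads almost all agents of the random graph $G_{n,p}$ to the better alternative if $1\ll np\ll n$. We ask when fully rational agents, who know the network, learn the truth in a single population that grows forever.

If agent $n$ observes each predecessor with probability $p_n$, we give a necessary and sufficient condition for learning. It covers all sequences $p_n\in(0,1)$, all bounded signals, and all equilibria. For regular sequences it reads $1\ll np_n\ll\log n$, whereas the majority rule fails for every sequence. We also settle dense random networks generated by a kernel with values in $(0,1)$: agents learn exactly if the inverse degree is not integrable. Both results use a general impossibility theorem. There is a finite network after which everybody is wrong with positive probability, however the later agents are attached to its last member and to each other.

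## 1 Introduction

The theory of observational learning began with a negative discovery. Banerjee [2] and Bikhchandani, Hirshleifer, and Welch [3] found that rational individuals who see all earlier decisions may settle on the wrong alternative forever. Smith and Sørensen [4] traced this failure to the bounded strength of private signals. Since then, a basic question has been which patterns of observation let a society aggregate such signals.

Lorenz, Marciniszyn, and Steger [1] proposed that ordinary random acquaintanceships suffice. In a population of $n$ agents linked with probability $p$, they proved that almost everybody decides correctly if $1\ll np\ll n$, and that false cascades persist if $p$ is constant.

Two features separate this result from the original question. First, the agents of [1] apply a majority rule, which is shown to be rational only on the complete graph. Second, the network is drawn anew for every population size. Its first $o(1/p)$ members decide almost independently, and this initial supply of information grows with $n$. A single growing society has only one beginning. If it starts badly, it has to recover.

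In this paper we determine when a society of rational agents recovers. It needs an unending supply of agents who observe nobody, and arbitrarily many of them must occasionally be seen by one observer. In a homogeneous random network this happens only below logarithmic degree. In a heterogeneous one it can happen even if a positive fraction of all links is present.

### 1.1 Model of Rational Learning in Growing Networks

Agents $v_1,v_2,\dots$ decide in this order, and $V_n=\{v_1,\dots,v_n\}$. The superior alternative $\theta$ is uniform on $\{a,b\}$. Given $\theta$, the agents receive independent private signals with law $F_\theta$. We assume that $F_a\ne F_b$ and that signals are *bounded*, that is,
$$\rho^{-1}\le \mathrm dF_b/\mathrm dF_a\le\rho$$
for some $\rho<\infty$. This includes the binary signals of [1, 3].

A *network* is a sequence $G=(\Gamma_1,\Gamma_2,\dots)$ of sets of acquaintances $\Gamma_n\subseteq V_{n-1}$. It is drawn independently of $\theta$ and the signals. We write $G_n=(\Gamma_1,\dots,\Gamma_n)$. An agent without acquaintances is a *pioneer*. If a chain of observations, possibly of length zero, leads from $v$ back to $u$, then $v$ is a *descendant* of $u$, and $u$ is an *ancestor* of $v$.

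**Definition 1 (Rational decision rule).** *Agent $v_n$ knows $G_n$, its own signal, and the choice of each member of $\Gamma_n$. It picks an alternative $\mathrm{ch}(v_n)$ of maximal posterior probability. Ties are broken by any commonly known rule based on this information and on private coins.*

An *equilibrium* specifies such a rule for the last agent of every finite network. All our theorems hold for all bounded signals and every equilibrium.

Let $\mathrm{err}(v)=\mathbb P[\mathrm{ch}(v)\ne\theta\mid G]$ and $e_n=\mathbb P[\mathrm{ch}(v_n)\neq\theta]$. As in [5], *learning* occurs if $e_n\to0$. A *false cascade* is the event that the fraction of correct choices in $V_n$ tends to $0$. If it has positive probability, learning fails.

Our main model has independent random parameters $p_1,p_2,\dots$ with values in $(0,1)$. Given these, $v_n$ observes each predecessor independently with probability $p_n$. Deterministic $p_n$ give the growing version of the network in [1], and random $p_n$ allow agents to differ in sociability. We put
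$$q_n=\mathbb E\big[(1-p_n)^{n-1}\big],\qquad Q_n=q_1+\dots+q_n .$$
Thus $q_n$ is the probability that $v_n$ is a pioneer. We write $x_n\ll y_n$ for $x_n=o(y_n)$.

### 1.2 Main Results

**Theorem 1.** *In the random network with link probabilities $p_n$, learning occurs if and only if*

*(A) $q_n\to0$,*

*(B) $Q_n\to\infty$, and*

*(C) $\sum_n\mathbb E\big[\min\{1,p_nQ_n\}^k\big]=\infty$ for every integer $k\ge1$.*

*If (A) holds and (B) or (C) fails, a false cascade has positive probability.*

The criterion involves neither the signals nor the tie-breaking rules. For regular sequences it becomes a threshold.

**Corollary 1.** *Let the $p_n$ be deterministic with $np_n/\log n\to c\in[0,\infty]$. Then learning occurs if and only if*
$$1\ll np_n\ll\log n .$$

The logarithm arises as follows. At expected degree $d_n=np_n$, pioneers have frequency about $\mathrm e^{-d_n}$. Up to factors of lower order, $v_n$ sees $k$ of them with probability $\mathrm e^{-kd_n}$. If $d_n\ll\log n$, this happens infinitely often for every $k$. Such observers are rare but very well informed, and their accuracy passes to almost all later agents. If $d_n\sim c\log n$, only about $1/c$ pioneers are ever seen together late in the process. This is too little to overturn a sufficiently credible consensus.

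Rationality matters here. Under the majority rule of [1], learning fails for every sequence $p_n$ (Proposition 1 in the appendix).

Our second result concerns dense networks in which a link depends on both of its ends. Let $W:(0,1)^2\to(0,1)$ be measurable, and let $x_1,x_2,\dots$ be independent uniform types. In the *$W$-random network*, given the types, $v_n$ observes each predecessor $v_j$ independently with probability $W(x_n,x_j)$. For symmetric $W$ this is the standard model of [15]. Let $d(x)=\int_0^1W(x,y)\,\mathrm dy$.

**Theorem 2.** *In the $W$-random network, learning occurs if and only if*
$$\int_0^1\frac{\mathrm dx}{d(x)}=\infty .$$
*Otherwise, with positive probability, every agent makes the false choice.*

For constant $W=p$ the integral equals $1/p$. Theorem 2 thus identifies the quantity behind the condition $p\to0$ of [1]. It also shows that density alone is no obstacle: agents learn for $W(x,y)=xy$, although a quarter of all links is present.

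The negative parts of Theorems 1 and 2 use the following result, which needs no homogeneity and no bound on degrees.

**Theorem 3.** *(i) There are a network $T$ on finitely many agents $V_N$ and a constant $\varrho>0$ with the following property. In every network with $G_N=T$ in which all later agents descend from $v_N$, the probability that every agent makes the false choice is at least $\varrho$.*

*(ii) Suppose that the sets $\Gamma_n$ are independent and that $\Gamma_n$ equals each subset of $V_{n-1}$ with positive probability. Suppose also that, for every $m$, almost surely only finitely many $n$ satisfy $\Gamma_n\subseteq V_m$. Then, with positive probability, every agent makes the false choice.*

The difficulty is that a rational agent need not follow unanimous acquaintances. Their unanimity can be evidence of dissent among agents it does not see [13, 14]. We avoid computing beliefs by choosing $T$ to be almost optimal among all finite networks that preserve a unanimous start. The first later agent to break unanimity would then yield a network that is better than the optimum.

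Finally, we determine the speed of learning inside the window of Corollary 1.

**Theorem 4.** *Let $0<\gamma<1$ and $p_n=(\log n)^\gamma/n$ for $n\geq2$. Then*
$$e_n=\exp\Big(-(\log n)^{\min\{\gamma,\,1-\gamma\}+o(1)}\Big).$$

In this family, the best number of acquaintances is therefore about $\sqrt{\log n}$.

### 1.3 Related Results

The use of agents who observe nobody is an old idea; see Sgroi [6]. Acemoglu, Dahleh, Lobel, and Ozdaglar [5] obtain learning from bounded signals when rare pioneers are mixed with agents who see the entire past. Peres, Rácz, Sly, and Stuhl [7] find the optimal rate in such a model. Arieli and Mueller-Frank [8] obtain nearly complete learning on random lattices. In [5], agents know only their own acquaintances. We assume, as do [11, 12, 13], that the network is known.

Another line of work treats sequences of finite graphs with a random or designed order [9, 10, 11, 12]. Lu, Chong, Lu, and Gao [11] use an observer of many independent agents whose accuracy spreads by imitation. They construct good orders for Erdős–Rényi graphs and state that a random order fails at constant $p$. Guo, Xiong, and Gao [12] note that such observers may be rare. The positive halves of Theorems 1 and 2 use this known mechanism. Our contribution is to determine when it operates in a growing random network and to prove that nothing else can replace it.

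That last point is delicate. Theorem 3(c) of [5] asserted that learning fails if neighborhoods have bounded size and their latest members tend to infinity almost surely. Chen [14] recently refuted this, and Sugano [13] constructed deterministic networks with learning for all bounded signals. These networks have finitely many pioneers. Theorem 3(ii) restores the conclusion of [5] for known networks with full support, without the bound on neighborhood sizes. Theorem 3(i) shows that the constructions of [13, 14] can be defeated by rewiring finitely many agents.

Induction along a unanimous history appears in [5] and in Proposition 2 of [13]. There the network is given and the signals are chosen to make the induction work. In Theorem 3 the signals are given, and the extremal choice of $T$ takes over this role.

### 1.4 Organization of the Paper

Section 2 proves Theorem 1, assuming Theorem 3. Section 3 proves Theorems 3 and 2. Section 4 derives Corollary 1 and gives examples and open questions. The appendix treats the majority rule and proves Theorem 4.

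## 2 Proof of Theorem 1

For a fixed network, $\mathbb P_a$ and $\mathbb P_b$ denote probabilities given $\theta$. Let $\tau\in(0,1)$ be the total variation distance between $F_a$ and $F_b$, and let $\beta=\tau/\rho$.

### 2.1 Outline of the Proof

We state five lemmas and deduce the theorem from them. The first collects standard facts that hold for any random network.

**Lemma 1.** *(a) If $v$ descends from $u$, then $\mathrm{err}(v)\le\mathrm{err}(u)$.*

*(b) A pioneer $v$ satisfies $\mathbb P_a[\mathrm{ch}(v)=a]-\mathbb P_b[\mathrm{ch}(v)=a]=\tau$. It picks each alternative with probability at least $\beta$ in each state.*

*(c) If $v$ observes $k$ pioneers, then $\mathrm{err}(v)\le \mathrm e^{-\tau^2k/2}$.*

*(d) Suppose that almost surely, for every $k$, some agent observes $k$ pioneers. If $\mathbb P[v_n\text{ descends from }v_i]\to1$ for every $i$, then learning occurs.*

The next two lemmas supply the hypotheses of (d).

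**Lemma 2.** *Assume (A).*

*(a) Let $m$ be sufficiently large. Condition on $G_m$ and fix a set of $x\ge1$ agents in $V_m$. With probability at least $1-129\,\mathrm e^{-x/128}$, for all $n\ge m^2/x$, at least $n/16$ agents of $V_n$ descend from this set.*

*(b) For every $i$, the descendants of $v_i$ almost surely have density $1$, and $\mathbb P[v_n\text{ descends from }v_i]\to1$.*

**Lemma 3.** *Assume (B) and (C). Almost surely, for every $k$, some agent observes $k$ pioneers.*

For the converse, say that $G$ has an *$M$-seed* if $v_1,\dots,v_M$ are pioneers and $v_{M+1}$ observes all of them. We call $v_{M+1}$ the *leader*, its descendants *followers*, and all other agents *outsiders*. Let $O(v)$ be the set of all ancestors of the outsiders that $v$ observes. It consists of outsiders and measures how much information reaches $v$ without passing through a follower.

**Lemma 4.** *There is a constant $C_1$, depending only on the signals, with the following property. Let $K\geq1$ and $M\ge C_1K$. If $G$ has an $M$-seed and $|O(v_j)|\le K$ for $M+1<j\le n$, then all followers in $V_n$ almost surely copy the leader. The leader errs with probability at least $\rho^{-M-1}/2$.*

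**Lemma 5.** *Assume that (A) holds and (C) fails. There is a $K$ such that, for every $M$, with positive probability $G$ has an $M$-seed and $|O(v_j)|\le K$ for all $j>M+1$.*

It is essential that $K$ does not depend on $M$.

*Proof (of Theorem 1).* Conditions (A), (B), and (C) imply learning by Lemmas 1(d), 2(b), and 3. Condition (A) is necessary because $e_n\ge\beta q_n$.

Suppose that (B) fails. Distinguishing $p_n\le1/2$ from $p_n>1/2$ gives, for $n>m$,
$$\mathbb P[\Gamma_n\subseteq V_m]=\mathbb E\big[(1-p_n)^{n-1-m}\big]\le 2^mq_n+2^{-(n-1-m)} .$$
This is summable in $n$, so Theorem 3(ii) applies.

Suppose that (A) holds and (C) fails. Take $K$ from Lemma 5 and $M\ge C_1K$. By Lemmas 4 and 5, with positive probability all followers are wrong. By Lemma 2(b) they have density $1$. □

### 2.2 Proofs of Auxiliary Lemmas

Besides the Chernoff and Azuma–Hoeffding bounds, we use Lévy's extension of the Borel–Cantelli lemma [16, Chap. 4]. For events $B_n$ adapted to a filtration $(\mathcal F_n)$, almost surely the series $\sum\mathbf 1_{B_n}$ and $\sum\mathbb P[B_n\mid\mathcal F_{n-1}]$ either both converge, or both diverge with the ratio of their partial sums tending to $1$.

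Jensen's inequality bounds the probability that $v_n$ misses a given set of predecessors:
$$\mathbb E\big[(1-p_n)^y\big]\le q_n^{\,y/(n-1)}\qquad(0\le y\le n-1).\tag{1}$$
We also use $1-\mathrm e^{-t}\ge\frac12\min\{1,t\}$ for $t\geq0$.

*Proof (of Lemma 1).* (a) An agent can copy any acquaintance, and its optimal choice does at least as well.

(b) A pioneer picks $a$ if $\mathrm dF_b/\mathrm dF_a<1$ and $b$ if $\mathrm dF_b/\mathrm dF_a>1$. Ties contribute equally in both states, so the difference is $\tau$. Hence each alternative has probability at least $\tau$ when it is correct, and at least $\tau/\rho$ when it is not.

(c) The $k$ choices are independent given $\theta$, and the expected number of $a$'s differs by $\tau k$ between the states. The agent can compare the count with the midpoint of the two expectations. Hoeffding's inequality gives the bound.

(d) Given $k$, choose $m$ such that, with probability at least $1-1/k$, some member of $V_m$ observes $k$ pioneers. With probability tending to $1$, agent $v_n$ descends from all members of $V_m$. Hence $\limsup e_n\le1/k+\mathrm e^{-\tau^2k/2}$. Let $k\to\infty$. □

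*Proof (of Lemma 2).* (a) Take $m$ so large that $q_n\le \mathrm e^{-32}$ for $n\ge m$. Suppose that $\ell\ge m$ and that $V_\ell$ contains at least $y$ descendants of the set. By (1), each of the next $\ell$ agents independently observes one of them with probability at least
$$1-\mathrm e^{-16y/\ell}\ge\min\{1/2,\,8y/\ell\}.$$
By Chernoff's bound, at least $\min\{\ell/4,4y\}$ of them do so, except with probability at most $\mathrm e^{-y/16}$.

Apply this successively with $\ell_i=2^im$ and $y_i=\min\{4^ix,\ell_i/8\}$ for $i\ge0$. We have $\min\{\ell_i/4,4y_i\}=y_{i+1}$ and $y_i\ge2^ix/8$. Hence every $V_{\ell_i}$ contains at least $y_i$ descendants, except with probability at most
$$\sum_{i\ge0}\mathrm e^{-2^ix/128}\le129\,\mathrm e^{-x/128}.$$
If $n\ge m^2/x$ and $\ell_i\le n<2\ell_i$, then $2^i>m/(2x)$. Thus $y_i=\ell_i/8\ge n/16$.

(b) For large $n$, the agents $v_n$ independently observe $v_i$ with probability at least $1-\mathrm e^{-32/n}$. So $v_i$ almost surely has infinitely many descendants. Apply (a) to its descendants in $V_m$ and let $m\to\infty$. Almost surely, their fraction in $V_n$ is eventually at least $1/16$.

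By (1), the conditional probability given $G_{n-1}$ that $v_n$ is not a descendant is then eventually at most $q_n^{1/16}$, which tends to $0$. The two claims follow from the strong law for bounded martingale differences and from dominated convergence. □

*Proof (of Lemma 3).* A set of size $L\ge k$ contains $k$ disjoint groups of size at least $L/(2k)$. Requiring a success in each group gives
$$\mathbb P[\mathrm{Bin}(L,p)\ge k]\ge\Big(\frac{\min\{1,pL\}}{4k}\Big)^k.\tag{2}$$
By (B) and Lévy's lemma, almost surely $V_{n-1}$ eventually contains at least $\max\{k,Q_n/2\}$ pioneers. Given such a $G_{n-1}$, agent $v_n$ observes $k$ of them with probability at least
$$(8k)^{-k}\,\mathbb E\big[\min\{1,p_nQ_n\}^k\big].$$
Now apply (C) and Lévy's lemma. □

*Proof (of Lemma 4).* Let $X$ be the leader's choice. It depends on $M+1$ signals, so
$$\mathbb P_a[X=b]+\mathbb P_b[X=a]\ge\rho^{-M-1}\big(\mathbb P_b[X=b]+\mathbb P_b[X=a]\big)=\rho^{-M-1}.$$
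This proves the last claim. By Lemma 1(c), the leader errs with probability at most $2w$ in each state, where $w=\mathrm e^{-\tau^2M/2}$. Choose $C_1$ such that $M\ge C_1K$ implies
$$4w\rho^{K+1}<\beta^K.\tag{3}$$

Let $v\in V_n$ be a follower other than the leader, and suppose that all earlier followers choose $X$. Then $v$ knows $X$. Reveal to it the choices $z$ of the agents in $O(v)\cap V_M$, and the signals and coins of the other members of $O(v)$. Together with $X$, these determine all choices that $v$ observes. By Lemma 1(b) and (3), every value of $z$ satisfies
$$\mathbb P_a[X=a,\,z]\ge\beta^K-2w>2w\rho^{K+1}\ge\rho^{K+1}\,\mathbb P_b[X=a,\,z].$$

The remaining information consists of coins and at most $K+1$ signals, including that of $v$. Given $\theta$, it is independent of $(X,z)$, and it changes the odds by a factor of at most $\rho^{K+1}$. So $a$ is strictly more likely whenever $X=a$. This remains true after averaging over the extra information, and hence $v$ picks $a$. The case $X=b$ is symmetric. □

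*Proof (of Lemma 5).* Fix $k$ for which the series in (C) converges. Since $q_n\ge\mathbb P[p_n<1/n]/\mathrm e$, condition (A) gives $\mathbb P[p_n\ge1/n]\ge1/2$ for large $n$. Therefore $\sum(Q_n/n)^k<\infty$. The terms with index in $(n,2n]$ are each at least $(Q_n/2n)^k$, so $Q_n=\mathcal O(n^{1-1/k})$.

Put $u_n=\mathbb E[p_n(1-p_n)^{(n-1)/2}]$. From $p(1-p)^{(n-1)/4}\le4/n$ and (1) we get $u_n\le4q_n^{1/4}/n$. Concavity gives $\sum_{m<n\le2m}u_n\le4(Q_{2m}/m)^{1/4}$. Summing over dyadic blocks yields
$$U_m:=\sum_{n>m}u_n=\mathcal O\big(m^{-1/(4k)}\big).\tag{4}$$

Condition on an $M$-seed. This event has positive probability and does not affect the later sets $\Gamma_n$. Let $f_n$ be the number of outsiders in $V_{n-1}$, and call $n$ *regular* if $f_n\le(n-1)/2$. By Lemma 2(b), almost surely all large $n$ are regular. Given $G_{n-1}$ with $n>M+1$ regular, the probability that $v_n$ observes a specified outsider and no follower is at most $u_n$.

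*Claim 1. Almost surely, only finitely many agents observe $k$ or more outsiders.*

An outsider is a pioneer or observes another outsider. Fix $m$ with $U_m\le1/4$. With an almost surely finite random constant in the $\mathcal O(1)$ term,
$$\sum_{j\le n}\mathbb P[v_j\text{ is an outsider}\mid G_{j-1}]\le \mathcal O(1)+Q_n+\sum_{m<j\le n}f_ju_j\le \mathcal O(1)+Q_n+\frac{f_{n+1}}4 .$$
By Lévy's lemma, $f_{n+1}$ is at most twice the left side plus $\mathcal O(1)$. As $Q_n\ge1$, it follows that $f_n\le DQ_n$ for all $n$, with a finite random $D\ge1$.

Now $\mathbb P[\mathrm{Bin}(f,p)\ge k]\le\min\{1,pf\}^k$. Hence the conditional probability that $v_n$ observes at least $k$ outsiders is at most $D^k\,\mathbb E[\min\{1,p_nQ_n\}^k]$ for $n>M+1$. This is summable, and Lévy's lemma proves the claim.

Say that $v_i$ *starts a chain* if there are outsiders $v_{i_0},v_{i_1},\dots,v_{i_{8k}}$ with $i_0=i$, each observing the previous one.

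*Claim 2. Almost surely, only finitely many agents start a chain.*

For $i>M+1$, the expected number of such chains with regular $i_1,\dots,i_{8k}$ is at most $U_i^{8k}$. By (4) this is $\mathcal O(i^{-2})$, which is summable. Since all large indices are regular, the claim follows.

By the claims there is an $N>M+1$ such that, with positive probability, no agent outside $V_N$ observes $k$ outsiders or starts a chain. Obtain $G'$ from $G$ by resetting $\Gamma_n=\{v_{M+1}\}$ for $M+1<n\le N$. Followers remain followers, so $G'$ inherits this property. Moreover, $G'$ has no outsiders in $V_N\setminus V_M$.

On this event, every agent of $G'$ after the leader observes fewer than $k$ outsiders. A sequence of outsiders, each observing the previous one, has at most one member in $V_M$ and at most $8k$ others. Thus, in $G'$,
$$|O(v_j)|\le\sum_{i=1}^{8k+1}(k-1)^i\le k^{8k+1}=:K\qquad(j>M+1).$$
Since the sets $\Gamma_n$ are independent, $G'$ has the law of $G$ conditioned on one particular value of $G_N$. That value has positive probability, which proves the lemma. □

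## 3 Proofs of Theorems 3 and 2

Of the preceding lemmas, this section uses only Lemma 1.

### 3.1 A Finite Trap

*Proof (of Theorem 3).* (i) Let $r$ be the essential supremum of $\mathrm dF_b/\mathrm dF_a$, and choose $M$ with $r(1-\tau)^M<1$. We consider networks that begin with $M$ pioneers. Let $E$ be the event that these all choose $a$. Lemma 1(b) gives $\mathbb P_b[E]\le(1-\tau)^M\,\mathbb P_a[E]$, and so
$$\sigma:=\mathbb P_a[E]-r\,\mathbb P_b[E]>0 .$$
Let $B$ be the set of signals with $\mathrm dF_b/\mathrm dF_a\ge r-\sigma/2$, and put $\eta=\sigma F_a(B)/4>0$.

Let $\mathcal H$ be the family of finite networks that begin with $M$ pioneers and in which, almost surely on $E$, *every* agent chooses $a$. It contains the network consisting of the $M$ pioneers alone. For $H\in\mathcal H$, obtain $H^+$ by appending an agent who observes everybody, and let $w(H)$ be the error probability of this agent.

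The appended agent sees only $a$'s exactly on $E$. Since $\sigma>0$, it then chooses $a$ for almost every signal. Hence $H^+\in\mathcal H$.

Let $w^*=\inf_{H\in\mathcal H}w(H)$. Choose $H_0\in\mathcal H$ with $w(H_0)<w^*+\eta$, and set $T=H_0^+$. Let $G$ be as in the statement. By Lemma 1(a),
$$\mathrm{err}(v_j)<w^*+\eta\qquad\text{for all }j\ge N.\tag{5}$$

We show that $G_n\in\mathcal H$ for all $n\ge N$. Otherwise, let $n>N$ be the first exception, and let $Z$ be the event that all members of $\Gamma_n$ choose $a$. Up to null sets, $E\subseteq Z$. As $v_n$ chooses $b$ with positive probability on $Z$, we must have $\mathbb P_a[Z]\le r\,\mathbb P_b[Z]$. Therefore $Y=Z\setminus E$ satisfies
$$r\,\mathbb P_b[Y]-\mathbb P_a[Y]\ge\sigma.\tag{6}$$

Since $v_n$ descends from $v_N$, it observes some $v_j$ with $j\ge N$. This agent chooses $a$ on $Y$. Now consider the last agent of $G_{n-1}^+$, who can tell whether $Y$ occurred. It may choose $b$ if $Y$ occurs and its signal lies in $B$, and copy $v_j$ otherwise. By (6), this improves on copying $v_j$ by
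$$\frac12\Big(F_b(B)\,\mathbb P_b[Y]-F_a(B)\,\mathbb P_a[Y]\Big)\ge\frac{F_a(B)}2\Big(\big(r-\tfrac\sigma2\big)\mathbb P_b[Y]-\mathbb P_a[Y]\Big)\ge\eta .$$
Together with (5) this gives $w(G_{n-1})<w^*$, contradicting $G_{n-1}\in\mathcal H$.

So all agents choose $a$ on $E$. They are all wrong on $E\cap\{\theta=b\}$, which has probability at least $\varrho=\beta^M/2$.

(ii) Choose $N'\geq N$ such that, with positive probability, $\Gamma_n\not\subseteq V_{N-1}$ for all $n>N'$. Independently and with positive probability, $G_N=T$ and $\Gamma_n=\{v_N\}$ for $N<n\le N'$. If both events occur, all later agents descend from $v_N$, and (i) applies. □

### 3.2 Dense Networks

*Proof (of Theorem 2).* For every $m$,
$$\sum_{n>m}\mathbb P[\Gamma_n\subseteq V_m]=\sum_{n>m}\int_0^1(1-d(x))^{n-1-m}\,\mathrm dx=\int_0^1\frac{\mathrm dx}{d(x)} .$$
If the integral is finite, the hypotheses of Theorem 3(ii) hold conditionally on almost every sequence of types. This proves the negative part.

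Suppose that the integral is infinite. We first show that there are almost surely infinitely many pioneers, using the argument behind Jeulin's lemma [17]. The conditional probabilities that $v_n$ is a pioneer, given all earlier types and links, sum to $\int_0^1R(x)\,\mathrm dx$, where
$$R(x)=\sum_{n\ge1}\prod_{j<n}\big(1-W(x,x_j)\big).$$
Assume that for some finite $C$ the event $D=\{\int_0^1 R\le C\}$ has probability $4\varepsilon>0$.

Fix $x$ and let $m=\lceil\varepsilon/d(x)\rceil$. By Markov's inequality, $\sum_{j<m}W(x,x_j)\le1/2$ with probability at least $1-2\varepsilon$. In that case the first $m$ terms of $R(x)$ are each at least $1/2$. Hence $\mathbb E[\mathbf 1_DR(x)]\ge\varepsilon^2/d(x)$. Integrating over $x$ contradicts $\mathbb E[\mathbf 1_D\int_0^1 R]\le C$. So $\int_0^1 R=\infty$ almost surely, and Lévy's lemma yields infinitely many pioneers.

Given $x_1,\dots,x_m$, the events $\{V_m\subseteq\Gamma_n\}$ for $n>m$ are independent and have the same positive probability. Thus almost surely every $V_m$ is observed in full by somebody. In particular, for every $k$ some agent observes $k$ pioneers.

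Finally, fix $i$. Given $x_i$ and $x_n$, each agent between $v_i$ and $v_n$ both observes $v_i$ and is observed by $v_n$ independently with probability
$$h(x_i,x_n)=\int_0^1W(x_n,y)\,W(y,x_i)\,\mathrm dy>0 .$$
So $v_n$ fails to descend from $v_i$ with probability at most $\iint(1-h)^{n-i-1}$, which tends to $0$. Lemma 1(d) completes the proof. □

## 4 Examples and Open Questions

*Proof (of Corollary 1).* Condition (A) is equivalent to $np_n\to\infty$, so assume this. If $c=\infty$, then $\sum q_n<\infty$ and (B) fails. If $c<\infty$, then
$$q_n=n^{-c+o(1)},\qquad Q_n=n^{\max\{1-c,\,0\}+o(1)},\qquad p_nQ_n=n^{-\min\{c,\,1\}+o(1)} .$$
Hence (B) and (C) hold for $c=0$, and (C) fails for $c>0$. □

**Heavy-tailed degrees.** Let $p_n=\min\{1/2,\,cX_n\log n/n\}$ for $n\ge2$, where $c>0$ and the $X_n$ are independent with $\mathbb P[X_n>x]=x^{-\lambda}$ for $x\ge1$ and some $\lambda>1$. For $c<1$ we have $Q_n=\Theta(n^{1-c}/\log n)$, and the terms of (C) are $\Theta(n^{-c\lambda})$ for $k>\lambda$. For $c\ge1$ they are at most $n^{-\lambda+o(1)}$. So learning occurs exactly if $c\le1/\lambda$. Rare agents with many acquaintances move the threshold into the logarithmic range.

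**Product kernels.** For $W(x,y)=(xy)^\lambda$ with $\lambda>0$ we have $d(x)=x^\lambda/(1+\lambda)$. Learning occurs exactly if $\lambda\ge1$.

Two questions remain open. Our negative results give false cascades with positive probability over both network and signals. We do not know whether learning then fails on almost every individual network. We also do not know the analogue of Theorem 1 when agents know only their own acquaintances, so that pioneers cannot be recognized.

## References

1. Lorenz, J., Marciniszyn, M., Steger, A.: Observational learning in random networks. In: Proceedings of COLT 2007. Springer (2007)
2. Banerjee, A.V.: A simple model of herd behavior. Quarterly Journal of Economics **107**(3) (1992) 797–817
3. Bikhchandani, S., Hirshleifer, D., Welch, I.: A theory of fads, fashion, custom, and cultural change as informational cascades. Journal of Political Economy **100**(5) (1992) 992–1026
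4. Smith, L., Sørensen, P.: Pathological outcomes of observational learning. Econometrica **68**(2) (2000) 371–398
5. Acemoglu, D., Dahleh, M.A., Lobel, I., Ozdaglar, A.: Bayesian learning in social networks. Review of Economic Studies **78**(4) (2011) 1201–1236
6. Sgroi, D.: Optimizing information in the herd: Guinea pigs, profits, and welfare. Games and Economic Behavior **39**(1) (2002) 137–166
7. Peres, Y., Rácz, M.Z., Sly, A., Stuhl, I.: How fragile are information cascades? Annals of Applied Probability **30**(6) (2020) 2796–2814
8. Arieli, I., Mueller-Frank, M.: Multidimensional social learning. Review of Economic Studies **86**(3) (2019) 913–940
9. Bahar, G., Arieli, I., Smorodinsky, R., Tennenholtz, M.: Multi-issue social learning. Mathematical Social Sciences **104** (2020) 29–39
10. Arieli, I., Sandomirskiy, F., Smorodinsky, R.: On social networks that support learning. arXiv:2011.05255 (2020)
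11. Lu, K., Chong, J., Lu, M., Gao, J.: Enabling asymptotic truth learning in a social network. arXiv:2410.04317 (2024)
12. Guo, W., Xiong, E., Gao, J.: Robust sequential learning in random order networks. In: Proceedings of AAMAS 2026. arXiv:2602.08953
13. Sugano, T.: Social learning on deterministic networks. arXiv:2612.21919 (2026)
14. Chen, X.: Comment on "Bayesian Learning in Social Networks": Social learning with bounded beliefs. arXiv:2612.33492 (2026)
15. Lovász, L., Szegedy, B.: Limits of dense graph sequences. Journal of Combinatorial Theory, Series B **96**(6) (2006) 933–957
16. Durrett, R.: Probability: Theory and Examples. Fifth edn. Cambridge University Press (2019)
17. Jeulin, T.: Semi-martingales et grossissement d'une filtration. Lecture Notes in Mathematics 833. Springer (1980)

## A The Majority Rule in a Growing Network

In [1], signals are binary and correct with probability $\alpha\in(1/2,1)$. An agent follows the majority of its acquaintances if the margin is at least two, and follows its signal otherwise.

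**Proposition 1.** *Under this rule, learning fails for all link probabilities $p_n$.*

We need a persistence lemma, which is used again in Sect. B.

**Lemma 6.** *Let $\xi_1,\xi_2,\dots$ be indicators adapted to $(\mathcal F_n)$, with partial sums $S_n$. Suppose that $S_N\le N/8$ and that, for $n\ge N$, we have $\mathbb P[\xi_{n+1}=1\mid\mathcal F_n]\le1/8$ whenever $S_n\le n/4$. Then $S_n\le n/4$ for all $n\ge N$ with probability at least $1-\sum_{n>N}\mathrm e^{-n/32}$.*

*Proof.* If $n>N$ is the first index with $S_n>n/4$, then
$$\sum_{N<j\le n}\big(\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-1}]\big)>n/8 .$$
By the Azuma–Hoeffding inequality, this has probability at most $\mathrm e^{-n/32}$. □

*Proof (of Proposition 1).* Since $e_n\ge(1-\alpha)q_n$, we may assume (A). Then $np_n\to\infty$ in probability. Condition on the first $N$ signals being false, so that the first $N$ agents are wrong. Let $\xi_n$ indicate that $v_n$ is correct.

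Suppose that $S_n\le n/4$. Given $p=p_{n+1}$, the margin of wrong over correct acquaintances of $v_{n+1}$ has mean at least $np/2$ and variance at most $np$. For $np\ge4$, Chebyshev's inequality shows that $v_{n+1}$ is correct with probability at most $16/(np)$. So Lemma 6 applies for large $N$. With positive probability, at least three quarters of every $V_n$ are wrong. □

## B Proof of Theorem 4

Write $d_j=(\log j)^\gamma$ and $\kappa=\min\{\gamma,1-\gamma\}$, and let $n$ be large. Since $p_j\le1/2$, we have $q_j\ge \mathrm e^{-2d_j}$.

### B.1 The Upper Bound

Let $m=\lfloor\sqrt n\rfloor$ and $k=\lfloor(\log n)^\kappa/20\rfloor$. Each of the following three steps fails with probability at most $\exp(-n^{\Omega(1)})$.

First, $V_m$ contains at least $m\,\mathrm e^{-2d_n}/2$ pioneers, by Chernoff's bound.

Second, the agents $v_j$ with $m<j\le2m$ have $p_j\ge1/(2m)$. By (2), they independently observe $k$ of these pioneers with probability at least
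$$\big(\mathrm e^{-2d_n}/(16k)\big)^k\ge \mathrm e^{-3kd_n}\ge n^{-3/20}.$$
So at least $n^{1/4}$ of them do.

Third, by Lemma 2(a), at least $(n-1)/16$ members of $V_{n-1}$ descend from these observers.

Now (1) and Lemma 1 give
$$e_n\le \mathrm e^{-\tau^2k/2}+q_n^{1/16}+\exp\big(-n^{\Omega(1)}\big)=\exp\big(-\Omega((\log n)^\kappa)\big).$$

### B.2 The Lower Bound

We have $e_n\ge\beta q_n\ge\beta\,\mathrm e^{-2d_n}$. It remains to show that $e_n\ge\exp(-(\log n)^{1-\gamma+o(1)})$. Fix $\varepsilon\in(0,1)$ and put
$$C_2=\frac{28}{1-(3/4)^{1-\gamma}},\qquad K=\lceil C_2(\log n)^{1-\gamma}\rceil,\qquad M=\lceil C_1K\rceil,\qquad N=\lceil M^{1+\varepsilon}\rceil .$$
Condition on an $M$-seed and on $\Gamma_j=\{v_{M+1}\}$ for $M+1<j\le N$. This prescribes a network $G_N$ with $N-1$ links, whose probability is at least
$$\mathrm e^{-2Nd_N}N^{-N}=\exp(-\mathcal O(N\log N)).\tag{7}$$
Apply Lemma 6 to the indicators of outsiders, using (1). With probability $1-o(1)$, all $j>N$ are regular in the sense of the proof of Lemma 5. We now bound the sets $O(v_j)$ by counting trees, and identify agents with their indices.

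A *tree at $j$* is a tree rooted at $j$ in which every other vertex $i$ has a parent $\pi(i)>\max\{i,N\}$. Its *cost* is
$$\sum_{i\ne j}\Big(0.9\log\frac{\pi(i)}i+\frac{d_i}6\Big).$$
It *occurs* if every parent observes its children, all vertices other than $j$ are outsiders, and those exceeding $N$ are regular.

Let $\varphi_i=1$ for $i\le M$, let $\varphi_i=0$ for $M<i\le N$, and let $\varphi_i=\mathrm e^{-d_i/3}$ for $i>N$. A regular $i>N$ observes no follower with conditional probability at most $\varphi_i$, independently of its links to outsiders. Exposing the sets $\Gamma_i$ in order shows that a tree occurs with probability at most $\prod_{i\ne j}p_{\pi(i)}\varphi_i$.

Let $Z_j$ be the sum, over all trees at $j$, of this product times the exponential of the cost. Then $Z_j=1$ for $j\le N$. For $j>N$, decomposing at the root gives
$$Z_j\le\prod_{i<j}\Big(1+p_j(j/i)^{0.9}\mathrm e^{d_i/6}\varphi_iZ_i\Big)\le\exp\Big(\lambda_j\max_{i<j}Z_i\Big),$$
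where $\lambda_j=p_j\sum_{i<j}(j/i)^{0.9}\mathrm e^{d_i/6}\varphi_i$.

Split this sum at $j^{1/(1+\varepsilon)}\ge\max\{M,\sqrt j\}$, and use $\sum_{i\le y}(j/i)^{0.9}\le10j\,(y/j)^{0.1}$. For large $n$ and all $j>N$ we obtain
$$\lambda_j\le10\,d_j\big(j^{-\varepsilon/20}\mathrm e^{d_j/6}+\mathrm e^{-d_j/12}\big)\le1/\mathrm e .$$
By induction, $Z_j\le \mathrm e$. Hence some tree at $j$ of cost above $1.1\log j$ occurs with probability at most $\mathrm e\,j^{-1.1}$. With probability $1-o(1)$, therefore, all $j>N$ are regular and no such tree occurs at any of them. We claim that then
$$|O(v_j)|\le C_2(\log j)^{1-\gamma}\qquad(j>N).\tag{8}$$

Give each member of $O(v_j)$ a parent in $O(v_j)\cup\{v_j\}$ who observes it. The resulting tree occurs, so its cost is at most $1.1\log j$. Each non-root vertex above $j^{1/4}$ costs at least $d_j/24$. There are thus at most $27(\log j)^{1-\gamma}$ of them.

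Let $S$ be the set of vertices not exceeding $j^{1/4}$, and assume that it is nonempty. Let $i$ be the vertex farthest from the root whose subtree contains $S$. Either $i\in S$, or two edge-disjoint paths lead from $i$ down into $S$. In the second case
$$0.9\Big(\log\frac ji+2\log\frac i{j^{1/4}}\Big)\le1.1\log j ,$$
which gives $i\le j^{13/18}$. In both cases $v_i$ is an outsider with $i\le j^{3/4}$, and $S\subseteq\{v_i\}\cup O(v_i)$.

If $i\le M$, then $O(v_i)$ is empty. Otherwise $i>N$, and we may use (8) for $i$ by induction. Hence
$$|O(v_j)|\le28(\log j)^{1-\gamma}+C_2\big(\tfrac34\log j\big)^{1-\gamma}=C_2(\log j)^{1-\gamma},$$
which proves (8).

For $M+1<j\le N$ the set $O(v_j)$ is empty, so Lemma 4 applies up to $v_n$. Moreover, $v_n$ is a follower with probability $1-o(1)$. Together with (7), this gives
$$e_n\ge\exp(-\mathcal O(N\log N))\cdot\frac{\rho^{-M-1}}4\geq\exp\Big(-(\log n)^{(1-\gamma)(1+\varepsilon)+o(1)}\Big).$$
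Since $\varepsilon$ was arbitrary, Theorem 4 follows. □
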